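# End-to-End Delay of Service Chains under Reconfiguration Delay and Cost: A Tight Worst-Case Law for Fixed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service chain crosses many cloud and network resources, each of which is unavailable for $\delta$ time slots and incurs a cost $\eta$ whenever it is reconfigured. We ask how many times a packet must pay these overheads on its way to the destination. We consider unit-capacity, unit-cost resources that serve one flow at a time, and fixed routes of at most $H$ distinct resources. Each resource is shared by at most $m\ge2$ flows of rate $\rho/m$, with $\rho$ bounded away from one. Among policies whose cost is within a factor $1+\epsilon\le 3/2$ of the minimum, the optimal mean delay in the worst such network is

$$\Theta\Big(H+\delta\big(m+\sqrt{mH}+\rho H\big)+\big(1+\tfrac{\eta}{\epsilon}\big)\big(\tfrac m\rho+\rho H\big)\Big).$$

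Thus, at light load, the number of reconfiguration delays paid grows as the square root of the route length. The upper bound is attained by a centrally planned policy that knows the arrival rates. If a resource can serve $K$ flows at once, the exponent $1/2$ becomes $1/(K+1)$, up to a logarithmic factor, for fixed $m>K$, light load, large $\delta$ and no cost constraint.

## I. Introduction

Network virtualization lets an operator run many service chains on one infrastructure and move processing and transmission resources among them. Moving a resource can take far longer than forwarding a packet. A chain needs a whole sequence of resources, so its latency depends on how their reconfigurations are timed relative to one another.

Wang, Llorca, Tulino and Javidi [1] introduced cloud network control under reconfiguration delay and cost. They showed that finite overheads change neither the capacity region nor the minimum average cost. They also proposed an adaptive policy, for which they state an $[O(1/V),O(V)]$ cost-delay tradeoff. Its constants depend on the entire network, which leaves open how the overheads accumulate along a chain.

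Two answers suggest themselves. If every resource reconfigures only when a batch reaches it, the reconfiguration delay is paid $H$ times. If all flows follow one line, the resources can reconfigure ahead of the traffic, like traffic lights in a green wave, and the number of delays paid does not grow with $H$. In a general network, however, the waves of crossing flows compete.

This paper determines the worst-case answer up to a constant factor, for fixed routes, homogeneous resources serving one flow at a time, and load bounded away from capacity. The contributions are as follows.

(i) We construct networks in which every policy pays the reconfiguration delay $\Omega(m+\sqrt{mH}+\rho H)$ times. A relative cost gap $\epsilon$ further requires delay $\Omega((\eta/\epsilon)(m/\rho+\rho H))$ in the worst case.

(ii) We give a policy, based on known rates, that matches all of these terms simultaneously. It loses no logarithmic factor and no factor depending on the network size. Its guarantee holds for each flow and allows unequal rates.

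(iii) For resources that serve $K$ flows at once, we identify the exponent $1/(K+1)$ at light load and large $\delta$, without a cost constraint.

Section II gives the model, and Section III relates it to earlier work. Section IV states the lower bound. Section V presents the policy and its guarantee. Section VI treats shared resources, and Section VII concludes. The proofs are in the appendices.

*Notation:* $\mathbf 1\{\cdot\}$ is the indicator function and $[x]^+=\max\{x,0\}$.

## II. System Model

A *resource* is either the processor of a cloud node or a network link. As in the simulations of [1], each resource has one unit, with capacity 1 and cost 1 per slot. As under the policy of [1], it serves one commodity at a time. The optimization problem in [1] also permits splitting a resource among commodities, which we exclude until Section VI.

### A. Service Model

There are finitely many flows. Flow $f$ must pass through a given sequence of distinct resources $r_{f,1},\dots,r_{f,H_f}$, called its *route*. The route may come from a static placement, or it may be forced by the locations of the service functions. There is no flow scaling.

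### B. Reconfiguration Delay and Cost

In each slot a resource is either off or assigned to one flow. A change in slot $t$ costs $\eta\ge0$ and makes the resource unavailable in slots $t,\dots,t+\delta-1$, where $\delta\ge1$ is an integer. A resource is *active for $f$* if it is available and assigned to $f$. In particular,

$$\text{in any $\delta$ consecutive slots, a resource is active for at most one flow.}\tag{1}$$

The cost $h(t)$ is the number of active resources plus $\eta$ times the number of reconfigurations in slot $t$.

### C. Queueing Model

**Assumption 1.** The arrivals $a_f(t)\in[0,1]$ of each flow are i.i.d. over time, with mean $\lambda_f>0$.

Let $Q_{f,i}(t)$ be the backlog of flow $f$ at $r_{f,i}$, and let $\mu_{f,i}(t)$ be the amount served there. With $\mu_{f,0}=a_f$,

$$Q_{f,i}(t+1)=Q_{f,i}(t)-\mu_{f,i}(t)+\mu_{f,i-1}(t),\tag{2}$$

where $0\le\mu_{f,i}(t)\le\min\{Q_{f,i}(t),1\}$, and $\mu_{f,i}(t)=0$ unless $r_{f,i}$ is active for $f$. Initially all queues are empty and all resources are off. We write $Q_f=\sum_iQ_{f,i}$.

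### D. Problem Formulation

Mean delays are defined through Little's law:

$$D_f=\limsup_{T\to\infty}\frac{\sum_{t<T}\mathbb E Q_f(t)}{T\lambda_f},\qquad D=\limsup_{T\to\infty}\frac{\sum_{t<T}\sum_f\mathbb E Q_f(t)}{T\sum_f\lambda_f}.$$

The minimum average cost of carrying the traffic is $h^*=\sum_f\lambda_fH_f$.

**Definition 1.** A policy is **$\epsilon$-efficient** if $\limsup_T\frac1T\sum_{t<T}\mathbb Eh(t)\le(1+\epsilon)h^*$.

**Definition 2.** In an **$(H,m,\rho)$-network**, every route has at most $H$ resources, and every resource is used by at most $m$ flows, of total rate at most $\rho$. The network is **uniform** if every flow has rate $\lambda=\rho/m$.

Throughout, $H\ge1$ and $m\ge2$ are integers, $0<\rho<1$, and $0<\epsilon\le1/2$. We study

$$D^*=\sup_{\text{uniform }(H,m,\rho)\text{-networks}}\ \ \inf_{\epsilon\text{-efficient policies}}D,$$

where the supremum includes the choice of arrival distributions. Set $\beta=1+\eta/\epsilon$ and

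$$\Psi=H+\delta\big(m+\sqrt{mH}+\rho H\big)+\beta\big(m/\rho+\rho H\big).$$

## III. Related Work

Work on multi-hop control with reconfiguration delay [1], [2] establishes throughput optimality. The delay analyses in [3], [4] concern single-hop systems. These works do not determine the optimal dependence on route length.

The strongest general bounds that apply to our problem come from packet routing. Leighton, Maggs and Rao [5] schedule packets in time proportional to congestion plus dilation. Andrews et al. [6] extend this to persistent sessions. Applied to batches, their schedule spends a round of at least $\delta$ slots on every hop, and so gives a term $\delta H$ at every load. We use it when $\rho$ is bounded below, where our lower bound shows that it is optimal. At lighter loads we replace $\delta H$ by $\delta(\sqrt{mH}+\rho H)$.

Pipelining a batch and buffering it when it is blocked is the virtual cut-through idea of Kermani and Kleinrock [7]. The closest worst-case analysis is that of Cole, Maggs and Sitaraman [8] for wormhole routing, in which a blocked message keeps its channels. With $K$ virtual channels they obtain the exponent $1/K$ of the route length. We borrow their construction in which every $K+1$ routes meet. Our traffic can wait in buffers at any hop, so we use many copies in series and a different counting argument. The resulting exponent is $1/(K+1)$.

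Our timetable emulates a preemptive last-come-first-served network in discrete time. This method was used by El Gamal et al. [9], and under interference constraints by Jagabathula and Shah [10]. We need a bound independent of the number of conflicts. To obtain it, we represent the state as a heap of pieces [11], verify a product form in the manner of Kelly [12], and use a tree estimate familiar from the local lemma [13].

## IV. Impact of Reconfiguration Delay/Cost along a Route

The following theorem holds for all policies, including centralized ones that know future arrivals. Its proof is given in Appendix D.

**Theorem 1.** *There is an absolute constant $c>0$ such that $D^*\ge c\Psi$.*

The main example is a series of stages, in each of which every two flows share a resource. Within any $\delta$ slots, at most one flow can cross a whole stage. If $g$ flows all have delay much smaller than $g\delta$, most of them must therefore wait in most stages. A stage needs only about $g/m$ hops per route, so there is room for about $mH/g$ stages. Taking $g\approx\sqrt{mH}$ gives the square-root term.

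This term does not decrease with the load. It also arises in simple topologies: for $m=2$, a stage can be drawn as the crossings of $g$ lines in the plane.

## V. Cloud Network Control by Segmented Reservation

### A. Segmented Reservation Policy

The policy cuts each route into segments and sends a batch through a whole segment in one round. The resources of a segment reconfigure in a pipeline, so the batch pays $\delta$ once per segment.

Fix $\kappa\in(0,1)$ with $\rho\le1-\kappa$. Call the load *light* if $\rho\le1/400$. Put $\gamma=1$ at light load and $\gamma=\lceil8/\kappa\rceil$ otherwise.

**1) Batch sizes.** Define

$$b=\max\{1,\lceil2\eta/\epsilon\rceil\},\quad B=\max\{b,\gamma\delta\},\quad S=m+\sqrt{mH},\quad P=400\gamma^2\delta S,$$

$$b_f=\min\big\{B,\max\{b,\lceil\lambda_fP\rceil\}\big\},\qquad u=\rho+\mathbf 1\{B>b\}\frac{m}{400\gamma S}.$$

Flow $f$ travels in batches of size $b_f$.

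**2) Segments and rounds.** The segment length $\ell$, round length $L$ and reservation rates $q_f$ are as follows.

| | $\ell$ | $L$ | $q_f$ |
|---|---|---|---|
| Light load | $\min\{B,\lfloor1/(192u)\rfloor\}$ | $3B$ | $2\lambda_fL/b_f$ |
| Otherwise | $1$ | $B+\delta+1$ | $(1+1/\gamma)\lambda_fL/b_f$ |

At light load $u\le1/200$, so $\ell\ge1$. In both cases $L\ge\delta+\ell+B$. Round $n$ consists of slots $nL,\dots,(n+1)L-1$.

Cut the route of $f$ into $n_f=\lceil H_f/\ell\rceil$ consecutive segments of at most $\ell$ resources. Two segments *conflict*, written $v\sim v'$, if they have a common resource. Every segment conflicts with itself.

**3) Timetable.** A *token* of flow $f$ has a launch round $n\ge1$ and visits the segments of $f$ in rounds $n\le\sigma_1<\dots<\sigma_{n_f}$. It is *in progress* in rounds $n,\dots,\sigma_{n_f}$. A *timetable* is a collection of tokens in which distinct visits to conflicting segments occupy different rounds.

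The timetable is generated independently of the traffic. At light load it comes from Lemma 1 below. Otherwise it comes from [6], as described in Appendix B.

**4) Loading.** At its launch, a token claims $b_f$ units of unclaimed traffic at the source, if that much is present. Otherwise it is discarded and causes no reconfiguration.

**5) Service.** Suppose a loaded token visits a segment in the round starting at slot $t_0$. The $i$-th resource of the segment reconfigures to $f$ in slot $t_0+i-1$. It serves at rate 1 for $b_f$ slots, starting in slot $t_0+\delta+i-1$, and then switches off.

Each resource in step 5 starts one slot after its predecessor, so the traffic it needs is present. All switches occur within the round, because $L\ge\delta+\ell+B$. The policy is therefore feasible.

### B. Performance Analysis

A segment may conflict with about $\ell m$ others. The next lemma shows that a token nevertheless needs only a constant number of rounds per segment on average. Write $q_v=q_f$ when $v$ is a segment of $f$.

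**Lemma 1.** *Suppose $\sum_{v'\sim v}q_{v'}\le1/32$ for every segment $v$. Then there is a random timetable such that, for every flow $f$:*

*(a) the numbers of tokens launched in rounds $1,2,\dots$ are i.i.d. Poisson with mean $q_f$;*

*(b) in every round, the expected number of tokens in progress is at most $16q_fn_f$.*

The proof is given in Appendix A. It leads to the following guarantee.

**Theorem 2.** *In every $(H,m,\rho)$-network with $\rho\le1-\kappa$, uniform or not, the segmented reservation policy is $\epsilon$-efficient, and every flow satisfies*

$$D_f\le C_\kappa\Big[H_f+\delta\big(m+\sqrt{mH}+\rho H_f\big)+\beta\big(1/\lambda_f+\rho H_f\big)\Big],\tag{3}$$

*where $C_\kappa$ depends only on $\kappa$. Together with Theorem 1, this gives $c\Psi\le D^*\le C_\kappa\Psi$.*

The proof is given in Appendix B.

The coefficient of $\delta$ in $\Psi$ has three regimes.

| Route length | Order of the coefficient of $\delta$ |
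|---|---|
| $H\le m$ | $m$ |
| $m\le H\le m/\rho^2$ | $\sqrt{mH}$ |
| $H\ge m/\rho^2$ | $\rho H$ |

For example, take $m=2$, $\eta=0$, $\rho=1/(2\sqrt H)$ and $\delta\ge\sqrt H$. Then $D^*=\Theta(\delta\sqrt H)$, which improves on one round per hop by a factor of order $\sqrt H$.

When $\eta>0$ and $\epsilon\to0$, the worst-case delay has order $(\eta/\epsilon)(m/\rho+\rho H)$. This identifies the coefficient in the cost-delay tradeoff. For $H>m$, the expression is smallest at the intermediate load $\rho=\sqrt{m/H}$.

## VI. Extensions

Suppose a resource can serve up to $K$ flows at once. We consider two models.

1. *Complete unavailability.* A configuration assigns rates of total at most 1 to at most $K$ flows. Any change stops the whole resource for $\delta$ slots.
2. *Partial reconfiguration.* The resource consists of $K$ units of capacity $1/K$. Each unit serves one flow and is reconfigured separately, with delay $\delta$.

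Define $D_K^*$ like $D^*$, but without the cost constraint.

**Theorem 3.** *Fix $m>K\ge1$. There are positive constants $c',C',H_0$, depending only on $m$ and $K$, such that in either model, if $H\ge H_0$ and $H\le1/\lambda\le\delta$, then*

$$c'\,\delta H^{1/(K+1)}\ \le\ D_K^*\ \le\ C'\,\delta H^{1/(K+1)}\frac{\log H}{\log\log H}.$$

The proof is given in Appendix E. In this regime, the number of flows served at once determines the exponent, and partial reconfiguration does not change it. The condition $m>K$ is needed, since otherwise a static allocation serves all flows.

## VII. Conclusion

For fixed routes and homogeneous resources serving one flow at a time, we determined the worst-case optimal mean delay up to a constant factor at loads bounded away from capacity. The reconfiguration delay is paid $\Theta(m+\sqrt{mH}+\rho H)$ times. We have not optimized the constants. It remains open how the delay depends on $1-\rho$ in heavy traffic, and whether a local policy without knowledge of the rates can attain the same order.

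## Appendix

### A. Proof of Lemma 1

We construct a virtual network in continuous time and then round its trajectory to a timetable.

**The virtual network.** Let $k=8\max_fn_f$. A *letter* is a segment together with a phase in $\{1,\dots,k\}$. Order the $kn_f$ letters of flow $f$ by segment and then by phase. Two letters conflict if their segments do.

A *heap* is a finite word, taken modulo exchanges of adjacent nonconflicting letters. Letter $c$ is *on top* of a heap $\omega$ if $\omega=\omega'c$. In that case $\omega'$ is unique, since it is obtained by deleting the last occurrence of $c$.

Consider the Markov chain on heaps with the following transitions:

- $\omega\to\omega c$ at rate $2q_f$, where $c$ is the first letter of $f$;
- $\omega c\to\omega c^+$ at rate $k/4$, where $c^+$ is the next letter of the same flow, or the empty word if $c$ is the last letter.

Give each letter $c$ of flow $f$ the weight $z_c=8q_f/k$, and let $z(\omega)$ be the product of the weights in $\omega$. The hypothesis of Lemma 1 gives $\sum_{c'\sim c}z_{c'}\le1/4$ for every $c$. We use the following estimate, proved in Appendix C.

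**Lemma 2.** *Under this condition, $Z=\sum_\omega z(\omega)$ is finite. Under the distribution $z(\omega)/Z$, the expected number of occurrences of each letter $c$ is at most $2z_c$.*

We check that this distribution is stationary. If $\omega$ has $j$ letters on top, its weighted outflow is

$$z(\omega)\Big(jk/4+\sum_f2q_f\Big).$$

For each top letter $c$, write $\omega=\omega'c$. The transition creating $c$ comes from $\omega'c^-$, where $c^-$ is the preceding letter, or from $\omega'$ if $c$ is a first letter. In either case it contributes inflow $z(\omega)k/4$. For each flow $f$ with last letter $c$, the departure from $\omega c$ contributes $z(\omega)z_ck/4=2q_fz(\omega)$. These are all the transitions into $\omega$, so inflow equals outflow.

The total transition rate is bounded, so $z/Z$ is stationary. Start the chain in this distribution at time 0. The empty heap is reachable from every state, and is therefore visited infinitely often almost surely.

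**Customers and tokens.** The chain has the following realization. Customers of flow $f$ arrive as a Poisson process of rate $2q_f$ and visit its segments in order. Each visit requires an independent amount of service, which is a sum of $k$ exponentials of rate $k/4$. A visit is served at unit rate exactly when no conflicting visit that began later is present. Indeed, listing the current visits by starting time represents the heap. A phase change preserves this representation, because a top letter commutes with all letters after it.

A service requirement has mean 4 and variance $16/k$. By Chebyshev's inequality, all $n_f$ requirements of a customer are at least 2 with probability at least $1-4n_f/k\ge1/2$.

Among the customers arriving after time 0, select those with this property, and thin them independently so that the overall selection probability is exactly $1/2$. These customers are the tokens. The other customers remain in the virtual network but do not enter the timetable. A token arriving at time $t$ is launched in round $\lceil t\rceil$. Selection depends only on independent marks, so Poisson thinning proves (a).

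**Rounding.** Let $I_x=[t_x,t'_x)$ be the interval occupied by a visit $x$ of a token. Call another token visit $y$ a *child* of $x$ if the two conflict and $t_x<t_y<t'_x$. Then $x$ receives no service during $I_y$, and hence $I_y\subset I_x$. Any two conflicting visits either have disjoint intervals, or one is a child of the other.

Define $\sigma(x)$ as the least integer $n\ge t_x$ that differs from $\sigma(y)$ for every child $y$ of $x$. This is a recursion on the number of visits starting in $I_x$, which is finite almost surely. By the same induction, we show that

$$[\sigma(x),\sigma(x)+1)\subset I_x.\tag{4}$$

Every integer $n$ with $\lceil t_x\rceil\le n<\sigma(x)$ equals $\sigma(y)$ for some child $y$. By induction $[n,n+1)\subset I_y$, so $x$ is not served during $[n,n+1)$. Up to time $\sigma(x)+1$, the visit $x$ has therefore received at most $(\lceil t_x\rceil-t_x)+1<2$ units of service. It requires at least 2, which proves (4).

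Assign $x$ to round $\sigma(x)$. Conflicting visits get different rounds, by (4) if their intervals are disjoint and by construction otherwise. By (4), the successive visits of a token get increasing rounds. We thus have a timetable.

Finally, a token in progress in round $n$ is present in the virtual network at time $n$. By stationarity and Lemma 2, the expected number of such tokens of $f$ is at most $kn_f\cdot16q_f/k$. This proves (b). ∎

### B. Proof of Theorem 2

We use two published results.

*Kingman's bound [14].* If $\xi_1,\xi_2,\dots$ are i.i.d. with mean $-a<0$ and variance $v$, then $\mathbb E\sup_{j\ge0}\sum_{i\le j}\xi_i\le v/(2a)$.

*Session scheduling [6].* Consider a graph whose edges each carry one packet per step. Session $f$ follows a simple path of $d_f$ edges and injects at most $q_fj+1$ packets in any $j$ consecutive steps. Suppose the rates $q_f$ on each edge sum to at most a constant $\rho'<1$. Then some schedule delivers every packet of session $f$ within $C(1/q_f+d_f)$ steps, where $C$ depends only on $\rho'$.

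**Cost.** A loaded token uses $b_f$ active slots and two reconfigurations per hop. The number of tokens loaded by any time is at most the arrivals so far divided by $b_f$. The average cost is therefore at most

$$\sum_f\lambda_fH_f(1+2\eta/b_f)\le(1+\epsilon)h^*.$$

**Batch sizes.** Either $b_f=B$ or $b_f\ge\lambda_fP$. If $B=b$, the former always holds, and if $B>b$, then $B=\gamma\delta$. Hence, for every resource $r$,

$$\sum_{f\text{ uses }r}\frac{\lambda_f}{b_f}\le\frac\rho B+\mathbf 1\{B>b\}\frac mP=\frac uB.\tag{5}$$

The definitions also give

$$b\le2\beta,\qquad B\le b+\gamma\delta,\qquad b_f/\lambda_f\le P+2b/\lambda_f.\tag{6}$$

**Source backlog.** Fix $f$. Let $N_n$ be the number of tokens launched in round $n$, let $A_n$ be the arrivals in round $n-1$, and let $X_n$ be the unclaimed traffic just after the launches of round $n$. Then $A_n$ has mean $\lambda_fL$ and variance at most $\lambda_fL$.

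If a token is discarded, fewer than $b_f$ units remain unclaimed. Thus $X_n\le\max\{X_{n-1}+A_n-b_fN_n,\ b_f\}$. Since $X_0=0$, iteration gives

$$X_n\le b_f+\max_{0\le j\le n}\sum_{i=n-j+1}^n(A_i-b_fN_i).\tag{7}$$

For every slot $t$ of round $n$,

$$\mathbb EQ_f(t)\le\mathbb EX_n+\lambda_fL+b_f\,\mathbb E[\text{tokens of $f$ in progress in round $n$}].\tag{8}$$

**Light load.** By (5), the rates $q_f$ on each resource sum to at most $6u$. A flow has at most one segment containing a given resource, so

$$\sum_{v'\sim v}q_{v'}\le6u\ell\le1/32.$$

Lemma 1 therefore applies. The increments in (7) are i.i.d., with mean $-\lambda_fL$ and variance at most $\lambda_fL(1+2b_f)$. Kingman's bound gives $\mathbb EX_n\le2b_f+1/2\le3b_f$. By (8) and Lemma 1(b),

$$D_f\le3b_f/\lambda_f+33Ln_f.$$

Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $n_f\le1+H_f/B+384uH_f$. Also, $Bu\le\rho B+\delta m/S$ and $mH_f/S\le\sqrt{mH}$. Therefore

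$$Ln_f\le3B+3H_f+1152\big(\rho BH_f+\delta\sqrt{mH}\big).$$

Together with (6), this proves (3).

**Other loads.** Represent each resource by an edge with its own endpoints, and join consecutive resources of each route by private edges. The route of $f$ becomes a simple path with $2H_f-1$ edges. Since $L\le(1+2/\gamma)B$, inequality (5) bounds the total rate on each edge by

$$(1+1/\gamma)(1+2/\gamma)(1-\kappa+1/\gamma)\le e^{4/\gamma-\kappa}\le e^{-\kappa/2}<1.$$

Launch $N_n=\lfloor nq_f\rfloor-\lfloor(n-1)q_f\rfloor$ tokens in round $n$. The number launched in any $j$ consecutive rounds is within 1 of $q_fj$. Session scheduling, with one step per round, gives a timetable with $O_\kappa(1+q_fH_f)$ tokens of $f$ in progress.

Each sum in (7) is at most $b_f+\sum_i(A_i-b_fq_f)$. The latter increments have mean $-\lambda_fL/\gamma$, so Kingman's bound gives $\mathbb EX_n\le2b_f+\gamma/2$. By (8),

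$$D_f=O_\kappa(b_f/\lambda_f+LH_f).$$

Since $\rho>1/400$, we have $LH_f=O_\kappa((\delta+\beta)\rho H_f)$. With (6), this proves (3). ∎

### C. Proof of Lemma 2

Call the occurrences of letters in a heap its *pieces*. They are partially ordered by the transitive closure of "occurs earlier and conflicts." A *pyramid with base $c$* is a heap with a unique minimal piece, whose letter is $c$.

For any piece of a heap, that piece and all pieces above it form a pyramid. The heap is the product of the remaining heap and this pyramid.

The minimal pieces of a heap have distinct letters. Remove their pyramids one after another, in a fixed order of letters. This factors the heap into pyramids with distinct bases, and the factors determine the heap.

Let $Y_c^{(n)}$ be the total weight of pyramids with base $c$ and at most $n$ pieces. Deleting the base of such a pyramid leaves a heap whose minimal letters all conflict with $c$. The factorization gives

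$$Y_c^{(0)}=0,\qquad Y_c^{(n+1)}\le z_c\prod_{c'\sim c}\big(1+Y_{c'}^{(n)}\big).$$

If $Y_{c'}^{(n)}\le2z_{c'}$ for all $c'$, the right side is at most $z_ce^{1/2}<2z_c$. By induction, the total weight $Y_c$ of all pyramids with base $c$ is at most $2z_c$. The same factorization gives $Z\le\prod_c(1+Y_c)<\infty$.

A heap with one marked occurrence of $c$ is determined by the pyramid of the marked piece and the remaining heap. The total weight of marked heaps is thus at most $ZY_c\le2z_cZ$. Dividing by $Z$ completes the proof. ∎

### D. Proof of Theorem 1

It suffices to bound $D^*$ below by a constant multiple of each term of $\Psi$. Different terms may use different networks. All flows have rate $\lambda=\rho/m<1/2$.

**Time averages.** Fix a network and an $\epsilon$-efficient policy with $D<\infty$. Choose horizons $T\to\infty$ along which $\sum_f\mathbb EQ_f(T)/T\to0$ and the finitely many expected time averages used below converge. Denote these limits by $\langle\cdot\rangle$. All processes are zero at negative times. By (2), $\langle\mu_{f,i}\rangle=\lambda$.

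Let $\alpha_{f,i}\ge\lambda$ be the fraction of slots in which $r_{f,i}$ is active for $f$. Let $\nu_{f,i}\le\alpha_{f,i}$ be the rate at which maximal runs of such slots begin. Write $\alpha$ and $\nu$ for their averages over all pairs $(f,i)$.

Each run needs its own reconfiguration, so $\alpha+\eta\nu\le(1+\epsilon)\lambda$. In particular $\eta\nu\le\epsilon\lambda$, and

$$\alpha\le3\lambda/2,\qquad\beta\nu\le5\lambda/2.\tag{9}$$

**1) The term $H$.** Take one flow with $H$ resources. Since $Q_{f,i}\ge\mu_{f,i}$, we have $D\ge H$.

**2) The term $\beta m/\rho$.** Take one flow, one resource and constant arrivals. Let $\theta=\lceil\beta/(20\lambda)\rceil$. A run of length $j$ meets $j+\theta-1$ intervals of $\theta$ slots. By (9), the fraction of times $t$ for which $[t-\theta,t)$ contains an active slot is at most

$$\alpha+(\theta-1)\nu\le3/4+1/8.$$

At all other times $t\ge\theta$, the backlog is at least $\lambda\theta$. Hence

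$$D^*\ge\theta/8\ge\beta/(160\lambda).\tag{10}$$

**The staged network.** For $G\ge2$ and $W\ge1$, take $G$ groups of $\lfloor m/2\rfloor$ flows. The number of flows is $g=G\lfloor m/2\rfloor\ge Gm/3$. There are $W$ stages in series. Each stage has one resource for every pair of groups, used by all flows of those two groups. Within a stage, a flow visits its resources in any fixed order.

Routes have length $W(G-1)$, each resource has at most $m$ flows, and every two flows share a resource in every stage. The remaining arguments hold for any arrival distributions satisfying Assumption 1.

**3) The terms $\delta m$ and $\delta\sqrt{mH}$.** Let $\tau=\lceil32(D+1/\lambda)\rceil\le33(D+1/\lambda)$. Choose $t\ge\tau$ with $\sum_f\mathbb EQ_f(t)\le2g\lambda D$. Call $f$ *live* if its arrivals $A_f$ during $[t-\tau,t)$ exceed $Q_f(t)$. By the inequalities of Chebyshev and Markov,

$$\Pr(A_f\le\lambda\tau/2)\le\frac4{\lambda\tau}\le\frac18,\qquad\sum_f\Pr\big(Q_f(t)>\lambda\tau/2\big)\le\frac{4gD}\tau\le\frac g8.$$

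Some outcome therefore has $n\ge3g/4$ live flows. In particular $n\ge2$. Fix this outcome.

Label the traffic of each flow in first-in-first-out order. For each live flow, some traffic both arrives and leaves during $[t-\tau,t)$. Choose the increasing sequence of slots in which one such portion is served along the route.

Split $[t-\tau,t)$ into $J=\lceil\tau/\delta\rceil$ blocks of at most $\delta$ slots. Count the pairs consisting of a live flow and a stage, according to whether the chosen slots of that flow in that stage lie in a single block.

By (1), each stage and block accounts for at most one pair of the first kind. Each flow accounts for at most $J-1$ pairs of the second kind, since its slots increase. Thus

$$nW\le WJ+n(J-1).\tag{11}$$

This forces $J\ge2$ and $J\ge\min\{n,W\}/2$. Since $\tau>\delta(J-1)\ge\delta J/2$, we obtain

$$D+1/\lambda\ge\delta\min\{g,W\}/176.\tag{12}$$

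For $G=2$ and $W=1$ there is only one resource. No pair is of the second kind, so $J\ge n\ge m/2$. This gives $D+1/\lambda\ge\delta m/132$, which also covers the term $\delta\sqrt{mH}$ when $H\le m$.

For $H>m$, take $G=\lfloor\sqrt{H/m}\rfloor+1$ and $W=\lfloor\sqrt{mH}\rfloor$. Then $W(G-1)\le H$ and $\min\{g,W\}\ge\sqrt{mH}/3$. By (12), $D+1/\lambda\ge\delta\sqrt{mH}/528$.

Finally, (10) gives $D^*+1/\lambda\le161D^*$. This proves both terms.

**4) The terms $\delta\rho H$ and $\beta\rho H$.** If $\rho H<24$, these are dominated by the terms already proved. Otherwise take $G=\lceil24/\rho\rceil$ and $W=\lfloor\rho H/24\rfloor$. Then

$$W(G-1)\le H,\qquad W\ge\rho H/48,\qquad g\lambda\ge8.$$

Fix a stage and an interval $[t-\theta,t)$. Let $y_{f,i}$ be the amount of $f$ served at hop $i$ during the interval, and let $y_f$ be its minimum over the hops of $f$ in the stage. Let $U_f$ be the backlog of $f$ in the stage, and put $U=\sum_fU_f$. Summing (2) between any two hops of the stage gives

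$$y_{f,i}\le y_f+U_f(t)+U_f(t-\theta).\tag{13}$$

First take $\theta=\delta$. By (1), at most one flow has $y_f>0$, so $\sum_fy_f\le\delta$. Sum (13) over flows, using one hop of each, and take time averages. This gives $g\lambda\delta\le\delta+2\langle U\rangle$. Summing over stages and using $g\lambda\ge8$,

$$D\ge7W\delta/16.$$

Next take $\theta=\lceil\beta/20\rceil$. Any two flows share a resource, so $y_f+y_{f'}\le\theta$ for $f\ne f'$. Hence $\sum_f[y_f-\theta/2]^+\le\theta/2$. By (13),

$$\sum_f\frac1{G-1}\sum_{i\text{ in the stage}}[y_{f,i}-\theta/2]^+\le\theta/2+U(t)+U(t-\theta).\tag{14}$$

Let $x_{f,i}\ge y_{f,i}$ be the number of slots of the interval in which $r_{f,i}$ is active for $f$. Checking the cases $x_{f,i}=0$, $x_{f,i}=\theta$ and $0<x_{f,i}<\theta$ shows that

$$[y_{f,i}-\theta/2]^+\ge y_{f,i}-\frac{x_{f,i}}2-\frac\theta2\mathbf 1\{0<x_{f,i}<\theta\}.$$

A run has two boundaries, each interior to $\theta-1$ intervals. The indicator therefore has time average at most $2(\theta-1)\nu_{f,i}$. By (9), the average of the right side over time and over all pairs $(f,i)$ is at least

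$$\theta\big(\lambda-\alpha/2-(\theta-1)\nu\big)\ge\theta\lambda/8.$$

Summing (14) over stages now gives $Wg\theta\lambda/8\le W\theta/2+2g\lambda D$. Since $g\lambda\ge8$,

$$D\ge W\theta/32\ge W\beta/640.$$

As $W\ge\rho H/48$, both terms follow. ∎

### E. Proof of Theorem 3

**Lower bound.** In either model, a resource serves at most $K$ flows in any $\delta$ consecutive slots. Take $g$ flows and $W$ stages, with $g=W=\lfloor H^{1/(K+1)}\rfloor$. In each stage, give every set of $K+1$ flows its own resource. Routes have length $W\binom{g-1}K\le H$.

Repeat part 3 of Appendix D, whose counting argument does not use the cost constraint. Now at most $K$ flows cross a given stage within a given block, so (11) becomes

$$nW\le KWJ+n(J-1),\qquad n\ge3g/4.$$

Hence $J\ge g/(3K)$, and $33(D+1/\lambda)\ge\delta(g/(3K)-1)$. Since $1/\lambda\le\delta$, the lower bound follows for large $H$.

**Upper bound.** Let $g=\lceil H^{1/(K+1)}\rceil$. Cut each route into at most $g$ segments of at most $g^K$ resources. Let $R$ be the least integer with $R!\ge2g$, so that $R=O(\log H/\log\log H)$.

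A round has $3\delta$ slots, a step has $R$ rounds, and a frame has $(m+1)g$ steps. The frame length is $F=3\delta R(m+1)g$.

We use random initial delays, as in [5]. In each frame, every flow has one token and draws $d_f$ independently and uniformly from $\{0,\dots,mg-1\}$. Its $j$-th segment is visited in step $d_f+j$.

Within a step, consider the visits in a fixed order. Assign each to the first round in which every resource of its segment has fewer than $K$ visits so far. If there is no such round, the visit *fails*. Compute all assignments before the frame begins, and then cancel every token that has a failed visit.

Fix a visit of $f$ and condition on $d_f$. For a resource of its segment and a set of $K$ other flows using that resource, consider the event that all $K$ visit the resource in the same step as $f$. This event has probability at most $(mg)^{-K}$. There are at most $g^Km^K$ such events, so their probabilities sum to at most 1.

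A failure requires one of these events for each of the $R$ rounds. Their sets of flows are disjoint, because a flow has at most one visit in a step. Events with disjoint sets of flows are independent. A union bound over unordered $R$-tuples therefore bounds the failure probability by $1/R!$. Each token survives with probability at least $1-g/R!\ge1/2$, and survival is i.i.d. across frames.

A surviving token takes up to $4\lambda F$ units from the source at the start of its frame. Since $\lambda\le1/H$, we have $4\lambda F\le\delta/K$ for large $H$. At the start of each round, each resource reconfigures to give rate $1/K$ to each flow assigned to it. A segment has at most $H\le\delta$ resources, so the batch crosses it in the remaining $2\delta$ slots. This is feasible in both models.

The unclaimed backlog at frame boundaries follows a Lindley recursion. Its increments are i.i.d., with mean at most $-\lambda F$ and variance at most $\lambda F+4\lambda^2F^2$. By Kingman's bound, its mean is at most $1/2+2\lambda F$. Adding the batch in transit and the arrivals within the frame gives

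$$D_f\le7F+1/(2\lambda)=O(\delta gR),$$

which is the stated upper bound. ∎
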